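# Polynomial-Time Fictitious Play Policy Optimization for Markov Games with Bounded Influence on a Shared State

Claude

*Autonomous unpublished manuscript*

## Abstract

Competing with the best policy in hindsight against an arbitrary opponent is computationally hard in general Markov games. Efficient algorithms are known when the transition structure turns each player's problem into a small Markov decision process. We remove this requirement. We consider two private chains coupled through a shared and possibly hidden state, a form that includes every finite Markov game. Let $\kappa$ be the total Rényi capacity, over one episode, of the channels through which the players act on that state. With unknown transitions and bandit rewards, our fictitious play policy optimization algorithm has regret $\widetilde O(\mathrm{poly}\cdot e^{\kappa/2}\sqrt K)$ after $K$ episodes, against all policies with $m$ memory states. Its running time is polynomial in the size of the game, $m$, $K$ and $e^{\kappa}$. No mixing or observability condition is needed. Under the exponential time hypothesis, the dependence $e^{O(\kappa)}$ cannot be improved to $e^{o(\kappa)}$. Even at $\kappa=0$ the guarantee lies between two NP-hard tasks: finding the best Markov policy, and matching the best history-dependent policy.

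## 1 Introduction

A player in a Markov game would like to do as well as its best fixed policy, whatever the opponent does. Qiu et al. (2022) asked whether policy optimization (PO) can achieve this with $\sqrt K$ regret. They worked in the fictitious play (FP) framework, where the opponent's policy is revealed after each episode, and gave a positive answer for factored independent transitions and for single-controller transitions. For general transitions, $\sqrt K$ regret remains statistically possible, but sublinear regret is computationally hard (Liu et al., 2022).

The two tractable structures are fragile. Suppose that two otherwise independent chains are driven by one public random process, such as a fading channel or a price. The past of that process carries information about the opponent's private state. Each player therefore faces a partially observable Markov decision process (POMDP), even against a fixed opponent. If the players can also move the shared process, we reach general Markov games. This leads to the following question:

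> *How strongly can the two players' dynamics be coupled before efficient $\sqrt K$-regret learning becomes impossible?*

We answer it in terms of one quantity, the *influence* $\kappa$, which measures how much information the players can send to the shared state in an episode. For games of size $N$, learning takes polynomial time whenever $\kappa=O(\log N)$, and exponential dependence on $\kappa$ is unavoidable. The effect of the shared state *on the players* is unrestricted.

Without a shared state, our bound is that of Qiu et al. for independent transitions. To our knowledge, the theorem gives the first algorithms with the following guarantees.

- It gives polynomial time and $\sqrt K$ regret for independent chains with common noise.
- It gives the same guarantee when both players bias the shared process by $O(1/\sqrt H)$ at each of the $H$ steps.
- For arbitrary Markov games, it gives running time and regret polynomial in the number of states, with a degree independent of $H$. The exponential factor involves only the action sets.
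- For POMDPs whose hidden state is uncontrolled, it gives a fully polynomial planner that matches every finite-state controller of a given size.

Our algorithm runs regret matching at every node of the exponentially large tree of public histories. We do not try to approximate the resulting table of weights. The analysis needs only that the table does not move away from a vector representing the comparator, and for a finite-memory comparator this vector has low rank across every time cut. After each episode we therefore compress the table to polynomial size, in a way that barely increases its distance to any such vector. Unknown transitions are handled by optimistic models that increase over time, so that changing the model adds nothing to the optimization error.

## 2 Related Work

In the structures of Qiu et al. (2022), each player's problem reduces to a polynomial-size MDP with adversarial rewards, for which $\sqrt K$-regret PO is available (Luo et al., 2021). Independent chains are studied further by Etesami (2022, 2026). Hardness without structure is due to Abbasi-Yadkori et al. (2013), Bai et al. (2020) and Liu et al. (2022). The last paper also obtains $\sqrt K$ regret under FP by running exponential weights over exponentially many policies. Another line of work replaces the best policy in hindsight by a minimax-type value (Tian et al., 2021; Liu et al., 2026).

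The closest intermediate result is by Schlisselberg et al. (2026). They allow adversarial transitions at $\lambda$ fixed steps and use time polynomial in $(|\mathcal S||\mathcal A|)^\lambda$. They need no revealed policies and do not limit the learner's influence, so neither result contains the other. Our result has no state-space factor in the base of the exponential, and it lets the opponent affect every step. Corruption-robust algorithms (Jin et al., 2023) pay for the total deviation of the transitions, which is linear in $K$ here. For POMDP planning, Golowich et al. (2022) compete with all policies in quasi-polynomial time under an observability condition.

Several of our tools are borrowed. The uncompressed update is counterfactual regret minimization with regret matching$^+$ (Hart and Mas-Colell, 2000; Zinkevich et al., 2007; Tammelin, 2014). Its versions with function approximation (Waugh et al., 2015; Brown et al., 2019) have bounds that contain the regression error of the regret table. Our compression is a sampled form of the tensor-train sweep (Cramer et al., 2010; Oseledets, 2011). Bakshi et al. (2024) showed that this sweep works agnostically for quantum states. Cedillo Vayson de Pradenne and Cotler (2026) give a compression that preserves overlaps with all low-rank comparators. Alternating gradient steps with an implicit compression follows Gopalan et al. (2008), and sub-stochastic optimistic models appear in Jin et al. (2023). What we add is the influence parameter, the geometry in which finite-memory policies have small norm and rank, and the resulting regret guarantee with no approximation term.

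## 3 Background and Preliminaries

### 3.1 Notations and Setups

An episode has $H$ steps and a fixed initial state. A state is $s=(c,x,y)\in\mathcal S=\mathcal C\times\mathcal X\times\mathcal Y$. Here $x$ and $y$ are private to Players 1 and 2, and $c$ is shared. Both players see its public part $z=z(c)\in\mathcal Z$, where $z(\cdot)$ is a known map.

At step $h$ the players choose $a_h\in\mathcal A$ and $b_h\in\mathcal B$. Player 2 pays Player 1 a reward in $[0,1]$ with conditional mean $r_h(s_h,a_h,b_h)$. For $h<H$, the private chains move independently and emit public signals $u_h\in\mathcal U$ and $v_h\in\mathcal V$, and then the shared state moves:
$$
\begin{aligned}
(x_{h+1},u_h)&\sim P^1_h(\cdot\mid z_h,x_h,a_h),\\
(y_{h+1},v_h)&\sim P^2_h(\cdot\mid z_h,y_h,b_h),\\
c_{h+1}&\sim P^0_h(\cdot\mid c_h,u_h,v_h).
\end{aligned}\tag{1}
$$
We write $P^1_h(u\mid\cdot)$ and $P^2_h(v\mid\cdot)$ for the signal marginals. The public observation is $o_h=(u_h,v_h,z_{h+1})\in\Sigma$, and the public history is $\tau_h=(o_1,\dots,o_{h-1})$.

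Let $N$ be the largest of $H$ and the sizes of $\mathcal C,\mathcal Z,\mathcal X,\mathcal Y,\mathcal A,\mathcal B,\mathcal U,\mathcal V$. Let $\mathcal I_j$ and $\mathcal J_j$ be the input and output sets of $P^j_h$. The number of transition parameters per step is
$$
d=\sum_{j=0}^2|\mathcal I_j||\mathcal J_j|=|\mathcal C|^2|\mathcal U||\mathcal V|+|\mathcal Z||\mathcal X|^2|\mathcal A||\mathcal U|+|\mathcal Z||\mathcal Y|^2|\mathcal B||\mathcal V|.
$$
Norms and inner products of functions are Euclidean, and $[t]_+=\max\{t,0\}$. Our upper bounds count arithmetic operations, including square roots. We treat symmetric eigendecomposition as a polynomial-time operation and do not track rounding.

**Policies.** A policy is a randomized rule that chooses actions from the public history and the player's own past states and actions. Let $\Pi_m$ be the class of Player 1's policies with $m$ memory states. Such a policy keeps a variable $\xi_h\in[m]$, draws $a_h$ given $(h,z_h,x_h,\xi_h)$, and draws $\xi_{h+1}$ given $(h,z_h,x_h,\xi_h,a_h,o_h,x_{h+1})$. The members of $\Pi_1$ are the Markov policies.

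**Fictitious Play.** We use the protocol of Qiu et al. (2022). In episode $k$ the players use policies $\mu^k$ and $\nu^k$, where $\nu^k$ may depend arbitrarily on the past and on $\mu^k$. Afterwards Player 1 sees the whole trajectory, including hidden states and realized rewards, and receives $\nu^k$ as a program that it can run. The kernels and mean rewards are unknown.

**Regret and Optimality Gap.** Let $V^{\mu,\nu}$ be the expected total reward, and define
$$
\mathrm{Regret}_1(K)=\max_{\mu^*\in\Pi_m}\sum_{k=1}^K\big[V^{\mu^*,\nu^k}-V^{\mu^k,\nu^k}\big].
$$
We define $\mathrm{Regret}_2(K)$ symmetrically, and $\mathrm{Gap}(K)$ is the sum of the two. The policies actually played need not belong to $\Pi_m$. We also use the loss $\ell_h=1-r_h$ and its expected total $L(\mu,\nu)=H-V^{\mu,\nu}$.

### 3.2 Influence on the Shared State

Fix *reference laws* $\rho^1_h(\cdot\mid z)$ on $\mathcal U$ and $\rho^2_h(\cdot\mid z)$ on $\mathcal V$. Define
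$$
\kappa^1_h(z)=\max_{x,a}\ \frac12\log\sum_{u}\frac{P^1_h(u\mid z,x,a)^3}{\rho^1_h(u\mid z)^2},\tag{2}
$$
with $0/0=0$, and define $\kappa^2_h(z)$ likewise. These are Rényi divergences of order three, and we require them to be finite. For the best reference law, (2) is the Rényi capacity of the channel $(x,a)\mapsto u$.

Call a path $c_1,\dots,c_H$ *feasible* if each of its steps has positive probability under $P^0$ for some signals.

**Definition 3.1.** The game has influence at most $(\kappa_1,\kappa_2)$ if $\sum_{h<H}\kappa^j_h(z(c_h))\le\kappa_j$ for $j=1,2$ and every feasible path. We write $\kappa=\kappa_1+\kappa_2$.

The learner knows $\kappa_1$, $\kappa_2$ and the reference laws. Remark A.6 removes the need to know the reference laws.

**Independent and Single-Controller Transitions.** The factored independent model is the case $|\mathcal C|=|\mathcal U|=|\mathcal V|=1$. A single-controller game with $n$ states also reduces to this case. After a dummy first step, let $x$ be its state, draw $y$ uniformly at each step, and pay $\mathbf 1\{x=y\}r_h(x,a,b)$. This divides the value of every pair of Markov policies by $n$.

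**Common Noise.** If $|\mathcal U|=|\mathcal V|=1$, then $\kappa=0$. The shared state is an arbitrary hidden Markov model whose output drives both private chains.

**Weak Influence.** Suppose that each signal is a bit that equals one with probability in $[\frac{1-\varrho}2,\frac{1+\varrho}2]$. For uniform references the sum in (2) is at most $1+3\varrho^2$, so $\kappa\le3\varrho^2H$. Hence $\kappa=O(\log N)$ for $\varrho=O(\sqrt{\log N/H})$. Already at $\varrho=1/\sqrt H$, a player can change the law of the public history by a constant in total variation. Treating this coupling as misspecification would leave an error linear in $K$.

**General Transitions.** Any fully observed Markov game has the form (1), with $z=c$, $|\mathcal X|=|\mathcal Y|=1$, $u=a$ and $v=b$. Uniform references give $\kappa^1_h=\log|\mathcal A|$ and $\kappa^2_h=\log|\mathcal B|$. At a state where the transition does not depend on the actions, we can use constant signals, which contribute zero.

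## 4 MG with Shared-State Transition

**Algorithm for Player 1.** The algorithm first builds an optimistic model. Let $n^k_h(\cdot)$, $\widehat P^{j,k}_h$ and $\widehat r^k_h$ be the visit counts, empirical kernels and empirical rewards before episode $k$. Estimates at unvisited inputs are zero. Put $\iota=\log(32N^6K/\delta)$ and $\beta(n)=\sqrt{\iota/\max\{n,1\}}$. Starting from $\underline P^{j,0}=0$, set, for $i\in\mathcal I_j$ and $t\in\mathcal J_j$,
$$
\begin{aligned}
\underline P^{j,k}_h(t\mid i)&=\max\Big\{\underline P^{j,k-1}_h(t\mid i),\ \Big[\sqrt{\widehat P^{j,k}_h(t\mid i)}-\beta(n^k_h(i))\Big]_+^2\Big\},\\
\underline\ell^k_h(s,a,b)&=\big[1-\widehat r^k_h(s,a,b)-\beta(n^k_h(s,a,b))\big]_+ .
\end{aligned}\tag{3}
$$
Let $\mathcal M^k$ be the game with these kernels and losses, in which any missing probability mass ends the episode at no further loss. Its expected total loss is $L^k(\mu,\nu)$. If a kernel has mass greater than one, the algorithm plays arbitrarily from then on. This is included in the failure probability.

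Next we define a *reference process*, in which the signals are pure noise. For $o=(u,v,z')$ its kernel is
$$
R^k_h(o,c'\mid c)=\rho^1_h(u\mid z(c))\,\rho^2_h(v\mid z(c))\,\underline P^{0,k}_h(c'\mid c,u,v)\,\mathbf 1\{z'=z(c')\}.\tag{4}
$$
Let $p^k_h(\tau,c)$ be the probability that this process reaches step $h$ with history $\tau$ and state $c$. Put $p^k_h(\tau)=\sum_cp^k_h(\tau,c)$. For a given $\tau$, both are computed by a forward recursion.

To *replay* Player 2's policy along $\tau\in\Sigma^{h-1}$, start with weight $W=1$. For $i=1,\dots,h-1$:

1. Draw $b_i$ from the policy, given the prefix $\tau_i$ and Player 2's simulated past.
2. Multiply $W$ by $\underline P^{2,k}_i(v_i\mid z_i,y_i,b_i)/\rho^2_i(v_i\mid z_i)$, and stop if $W=0$.
3. Draw $y_{i+1}$ with probability proportional to $\underline P^{2,k}_i(\cdot,v_i\mid z_i,y_i,b_i)$.

Finally draw $b_h$. The output is $W$ and a record $\omega$ of Player 2's states, actions and internal memory. Replays of Player 1's policies are defined in the same way.

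For policy evaluation at $(\tau,x)$, draw $c$ with probability $p^k_h(\tau,c)/p^k_h(\tau)$, and independently replay $\nu^k$ along $\tau$. For each $a'\in\mathcal A$, simulate $\mathcal M^k$ from $(\tau,c,x,a',\omega)$ to the end under $(\mu^k,\nu^k)$. Let $\widehat Q(a')\in[0,H]$ be the loss from step $h$ onward. Return
$$
\widehat\Delta^k_h(\tau,x,a)=\sqrt{p^k_h(\tau)}\;W\Big(\sum_{a'}\mu^k_h(a'\mid\tau,x)\widehat Q(a')-\widehat Q(a)\Big),\tag{5}
$$
or zero if $p^k_h(\tau)=0$ or $W=0$. Let $\Delta^k_h$ be the mean of (5).

The policy is determined by nonnegative weights:
$$
\mu^k_h(a\mid\tau,x)\propto w^k_h(\tau,x,a),\tag{6}
$$
and it is uniform where all the weights vanish. For policy improvement, define
$$
\widehat g^k_h(\tau,x,a)=\min\Big\{\big[w^k_h(\tau,x,a)+\eta\widehat\Delta^k_h(\tau,x,a)\big]_+,\ \Lambda\sqrt{p^k_h(\tau)}\Big\},\qquad g^k_h=\mathbb E\,\widehat g^k_h .\tag{7}
$$
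The table $g^k_h$ is exponentially large, but we can sample any of its entries. We set
$$
w^{k+1}_h(\cdot,x,a)=\big[\mathrm{Compress}\big(g^k_h(\cdot,x,a)\big)\big]_+ ,\tag{8}
$$
where Compress is the procedure of Lemma A.7, applied with the kernels (4). It returns a program of a fixed polynomial size that does not call earlier policies. The parameters are
$$
\eta=\sqrt{\frac{3e^{\kappa_1-\kappa_2}}{H^2|\mathcal X||\mathcal A|K}},\quad
\Lambda=Ke^{2\kappa_1},\quad D=m|\mathcal X||\mathcal Z|,\quad
\epsilon=\frac1{K|\mathcal X||\mathcal A|},\quad\delta'=\frac{\delta\epsilon}{2H}.\tag{9}
$$

> **Algorithm 1** Compressed Optimistic Policy Optimization for Player 1
>
> **Initialize:** $w^1_h=0$ for all $h\in[H]$.
>
> **For** episode $k=1,\dots,K$:
> 1. Form $\mathcal M^k$ and the reference process by (3) and (4).
> 2. Play the policy $\mu^k$ in (6). Observe the trajectory, the rewards and $\nu^k$.
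> 3. For each $h$, form the sampler (5). ▷ *Policy Evaluation*
> 4. For each $(h,x,a)$, compute $w^{k+1}_h(\cdot,x,a)$ by (7) and (8). ▷ *Policy Improvement*

**Algorithm for Player 2.** Player 2 runs Algorithm 1 with the roles exchanged and with reward $1-r_h$.

### 4.1 Theoretical Results

**Theorem 4.1.** *Let the game have influence at most $(\kappa_1,\kappa_2)$, and let $\delta\in(0,1)$. Against every opponent, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$
\mathrm{Regret}_1(K)\le H^2\sqrt{3e^{\kappa}|\mathcal X||\mathcal A|K}+O\Big(H^2\sqrt{dK\iota}+H\sqrt{|\mathcal S||\mathcal A||\mathcal B|K\iota}\Big).
$$
*It uses $\mathrm{poly}(N,m,K,e^{\kappa_1},\log(1/\delta))$ operations and calls to the opponent's programs. If the model is known and is used in place of $\mathcal M^k$, only the first term is present.*

The memory size $m$ affects only the running time. For factored independent transitions the bound becomes
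$$
\widetilde O\Big(\sqrt{(|\mathcal X|^2|\mathcal A|+|\mathcal Y|^2|\mathcal B|)H^4K}+\sqrt{|\mathcal X||\mathcal Y||\mathcal A||\mathcal B|H^2K}\Big),
$$
which is the bound of Qiu et al. (2022).

**Corollary 4.2 (Self-play).** *If both players run Algorithm 1, then $\mathrm{Gap}(K)\le\widetilde O(\mathrm{poly}(N)e^{\kappa/2}\sqrt K)$ with probability at least $1-2\delta$. The total running time is $\mathrm{poly}(N,m,K,e^\kappa,\log(1/\delta))$.*

**Corollary 4.3 (General games).** *Consider a fully observed Markov game whose transitions depend on the actions only at a known set of decision states. Suppose that each feasible path visits at most $\lambda$ of them; $\lambda=H$ is always valid. Against any sequence of Markov policies, regret $\widetilde O(\mathrm{poly}(N)(|\mathcal A||\mathcal B|)^{\lambda/2}\sqrt K)$ is attained with probability $1-\delta$ in time $\mathrm{poly}(N,m,K,|\mathcal A|^\lambda,\log(1/\delta))$.*

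Thus games with bounded action sets and $O(\log N)$ decisions per episode are tractable, however many chance moves occur between the decisions.

**Corollary 4.4 (POMDP planning).** *Suppose that the model is known and Player 2 is absent. In time $\mathrm{poly}(N,m,e^{\kappa},1/\varepsilon,\log(1/\delta))$ one can compute a policy whose value is at least $\max_{\mu\in\Pi_m}V^\mu-\varepsilon$, with probability $1-\delta$.*

The case $\kappa=0$ includes optimal stopping of an arbitrary hidden Markov model, and inventory control with observed demand generated by a hidden Markov chain.

**Corollary 4.5 (Many players).** *Consider a known general-sum game with $n$ players whose private chains are driven by common noise and emit no signals. Suppose that the rewards are computable in polynomial time. In time $\mathrm{poly}(n,N,m,1/\varepsilon,\log(1/\delta))$ one can compute, with probability $1-\delta$, a distribution over policy profiles from which no player gains more than $\varepsilon$ by committing to a policy with $m$ memory states.*

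## 5 Computational Lower Bounds

Call a learner *efficient* if, for some fixed $\alpha>0$, it runs in time $\mathrm{poly}(N,K)$ and has regret at most $\mathrm{poly}(N)K^{1-\alpha}$ with probability $0.9$ against every opponent. In this section the model is known, the opponent plays Markov policies, and $m=1$ unless stated otherwise.

**Theorem 5.1.** *Assume the randomized exponential time hypothesis. For no $\alpha>0$ is there a learner with running time $\mathrm{poly}(N,K)e^{o(\kappa)}$ and regret $\mathrm{poly}(N)e^{o(\kappa)}K^{1-\alpha}$ with probability $0.9$. This holds for fully observed games with four states and two actions per player.*

The other features of Theorem 4.1 are needed even when the players have no influence.

**Theorem 5.2.** *Consider games with $\kappa=0$ and a fully public shared state.*

*(a) Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no efficient learner plays only explicitly given Markov policies.*

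*(b) Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no learner is efficient when the comparator ranges over all history-dependent policies.*

*(c) If learning parity with noise is hard, no learner is efficient when it receives the trajectories but not the opponent's policies.*

Part (c) identifies the role of fictitious play. Revealed policies can be dispensed with for independent chains, and they do not make general games tractable. With common noise, they decide whether efficient learning is possible.

## 6 Theoretical Analysis

### 6.1 Proof of Theorem 4.1

For any $\mu^*\in\Pi_m$,
$$
V^{\mu^*,\nu^k}-V^{\mu^k,\nu^k}
=\underbrace{(L-L^k)(\mu^k,\nu^k)}_{\mathrm{Err}_k(\mathrm I)}
+\underbrace{L^k(\mu^k,\nu^k)-L^k(\mu^*,\nu^k)}_{\mathrm{Err}_k(\mathrm{II})}
+\underbrace{(L^k-L)(\mu^*,\nu^k)}_{\mathrm{Err}_k(\mathrm{III})}.
$$
The first term is the estimation error, the second is the optimization error, and the third is controlled by optimism.

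By Lemmas A.1 and A.2, with probability at least $1-\delta/2$, the confidence event $\mathcal E$ holds, every $\mathrm{Err}_k(\mathrm{III})$ is nonpositive, and
$$
\sum_k\mathrm{Err}_k(\mathrm I)=O\Big(H^2\sqrt{dK\iota}+H\sqrt{|\mathcal S||\mathcal A||\mathcal B|K\iota}\Big).
$$
There are $KH|\mathcal X||\mathcal A|$ calls to Compress, so all succeed with probability at least $1-\delta/2$. Lemmas A.4 and A.5 then give
$$
\sum_k\mathrm{Err}_k(\mathrm{II})\le H^2\sqrt{3e^\kappa|\mathcal X||\mathcal A|K}.
$$
None of these events depends on $\mu^*$, so the comparator may be chosen in hindsight. For a known model the first and third terms vanish.

By Lemma A.7 and (9), each call to Compress takes polynomially many samples of (7). Each sample needs one replay and $|\mathcal A|$ simulations. The cost of evaluating $\mu^k$ is bounded by one polynomial for all $k$, because the output of Compress makes no further oracle calls. This gives the running time. ∎

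### 6.2 Proofs of Corollaries 4.2–4.5

For Corollary 4.2, add the two regret bounds. The bound on the size of a player's program does not depend on the opponent's program, so self-play takes polynomial time.

For Corollary 4.3, use the last representation in Section 3.2, with $\kappa_1=\lambda\log|\mathcal A|$ and $\kappa_2=\lambda\log|\mathcal B|$.

For Corollary 4.4, run the known-model algorithm for $K=\lceil3H^4e^\kappa|\mathcal X||\mathcal A|/\varepsilon^2\rceil$ episodes. Output the uniform mixture of $\mu^1,\dots,\mu^K$.

For Corollary 4.5, each player runs the known-model algorithm with confidence $\delta/n$ and treats all the others as Player 2. The sets $\mathcal Y$ and $\mathcal B$ are now exponentially large. However, they are accessed only in replays and simulations, which take polynomial time and have $W=1$. After $K=\lceil3H^4N^2/\varepsilon^2\rceil$ episodes every player's average regret is at most $\varepsilon$. Output the uniform distribution over the $K$ profiles. ∎

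Theorems 5.1 and 5.2 are proved in Appendix B.

## 7 Conclusion and Discussion

Under fictitious play, the cost of no-regret learning is exponential in the players' influence on the shared state and polynomial in the remaining parameters. A player's problem need not be a small MDP, and its best response need not be computable efficiently.

We have not optimized the degree of the running time, which is large. Theorem 5.1 constrains time and regret jointly. It leaves open whether regret $\mathrm{poly}(N,m,\kappa)\sqrt K$ is possible in time $\mathrm{poly}(N,m,K)e^{O(\kappa)}$. It is also open what happens when the players' effects on the shared state are weak but do not pass through separate public signals.

## Appendix A. Proofs for Section 4

**Lemma A.1.** *With probability at least $1-\delta/4$, the following event $\mathcal E$ holds. For all $k,h,j$ and all inputs,*
$$
\underline P^{j,k}_h\le P^j_h,\qquad
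1-\sum_t\underline P^{j,k}_h(t\mid i)\le4\sqrt{|\mathcal J_j|}\,\beta(n^k_h(i)),\qquad
0\le\ell_h-\underline\ell^k_h\le2\beta(n^k_h).
$$

*Proof.* Let $\widehat q$ be the mean of $n$ independent Bernoulli$(q)$ variables. The Chernoff bound and the inequality $\mathrm{kl}(q',q)\ge(\sqrt{q'}-\sqrt q)^2$ give
$$
\Pr\big(|\sqrt{\widehat q}-\sqrt q|>\beta(n)\big)\le2e^{-\iota}.
$$
Apply this to each kernel entry and the first $n$ visits to its input. Azuma–Hoeffding gives the same bound for the event $|\widehat r-r|>\beta(n)$. There are at most $4N^6K$ such events, so their union has probability at most $\delta/4$. The case $n=0$ is trivial because $\beta(0)\ge1$.

Outside this union, $[\sqrt P-2\beta]_+\le\sqrt{\underline P}\le\sqrt P$ entrywise. Hence $0\le P-\underline P\le4\beta\sqrt P$. Summing over outputs and using Cauchy–Schwarz gives the second claim. The third follows directly from (3). ∎

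**Lemma A.2.** *On $\mathcal E$, we have $L^k(\mu,\nu)\le L(\mu,\nu)$ for all $k,\mu,\nu$. On $\mathcal E$, outside a further event of probability $\delta/4$,*
$$
\sum_k(L-L^k)(\mu^k,\nu^k)=O\Big(H^2\sqrt{dK\iota}+H\sqrt{|\mathcal S||\mathcal A||\mathcal B|K\iota}\Big).
$$

*Proof.* Run the true game. After each draw $t\sim P^j_h(\cdot\mid i)$, mark the run as stopped with probability $1-\underline P^{j,k}_h(t\mid i)/P^j_h(t\mid i)$. The run up to its first mark has the law of $\mathcal M^k$. Since $0\le\underline\ell^k\le\ell$, the first claim follows.

Given the input $i$, the probability of a mark is the missing mass at $i$, and a mark removes at most $H$ loss. Let $i^{j,k}_h$ be the input of $P^j_h$ in episode $k$, and put
$$
Y_k=\sum_h\min\big\{1,2\beta(n^k_h(s^k_h,a^k_h,b^k_h))\big\}+H\sum_{h<H}\sum_{j=0}^2\min\Big\{1,4\sqrt{|\mathcal J_j|}\,\beta(n^k_h(i^{j,k}_h))\Big\}.
$$
By Lemma A.1, $(L-L^k)(\mu^k,\nu^k)\le\mathbb E_kY_k$, where $\mathbb E_k$ conditions on the past and on both policies. Since $0\le Y_k\le4H^2$, Azuma–Hoeffding gives $\sum_k\mathbb E_kY_k\le\sum_kY_k+O(H^2\sqrt{K\iota})$ with probability $1-\delta/4$.

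An input visited $n$ times in total contributes at most $3\sqrt{\iota n}$ to the sum of the radii. For a fixed step and an input set $\mathcal I$, this sum is therefore at most $3\sqrt{\iota|\mathcal I|K}$. Substituting into $\sum_kY_k$ proves the second claim. ∎

From here through Lemma A.5 we work on $\mathcal E$.

**Lemma A.3.** *Let $W(\tau)$ be the weight obtained by replaying any policy of Player $j$ along $\tau\in\Sigma^{h-1}$ in $\mathcal M^k$. Then*
$$
\sum_\tau p^k_h(\tau)\,\mathbb EW(\tau)^2\le e^{\kappa_j},\qquad\sum_\tau p^k_h(\tau)\,\mathbb EW(\tau)^3\le e^{2\kappa_j}.
$$

*Proof.* Take $j=1$. A replay reads $\tau$ from left to right, so we may generate the reference process and the replay together. Let $W_i$ be the weight on reaching step $i$, and set it to zero once either has stopped.

Given everything up to the choice of $a_i$, the signal $u_i$ has law $\rho^1_i(\cdot\mid z_i)$. Because $\underline P^{1,k}\le P^1$, the next factor of the weight has conditional mean at most one and third moment at most $e^{2\kappa^1_i(z_i)}$. Thus $W_i$ and $W_i^3\exp(-2\sum_{l<i}\kappa^1_l(z_l))$ are nonnegative supermartingales that start at one.

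Because $\underline P^{0,k}\le P^0$, every surviving path is a prefix of a feasible path. Therefore $\mathbb EW_h\le1$ and $\mathbb EW_h^3\le e^{2\kappa_1}$. Cauchy–Schwarz gives $\mathbb EW_h^2\le(\mathbb EW_h\cdot\mathbb EW_h^3)^{1/2}\le e^{\kappa_1}$. ∎

A function on $\Sigma^n$ has *rank at most $D$* if, for every $i$, it has rank at most $D$ as a matrix whose rows are indexed by the first $i$ symbols and whose columns are indexed by the others.

Fix $\mu^*\in\Pi_m$. Replay it along $\tau$ in $\mathcal M^k$, and define
$$
F^k_h(\tau,x,a)=\mathbb E\big[W(\tau)\mathbf 1\{x_h=x,a_h=a\}\big],\qquad f^k_h(\tau,x,a)=\sqrt{p^k_h(\tau)}\,F^k_h(\tau,x,a).
$$
Explicitly, $F^k_h(\tau,x,a)$ is a sum over Player 1's sequences of states, actions and memory values that end in $(x,a)$. Each term is the product of the policy's action and memory probabilities with
$$
\prod_{i<h}\frac{\underline P^{1,k}_i(x_{i+1},u_i\mid z_i,x_i,a_i)}{\rho^1_i(u_i\mid z_i)}.\tag{10}
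$$

**Lemma A.4.** *The following hold for all $k$ and $h$.*

*(i) $0\le f^k_h\le f^{k+1}_h$ entrywise, for $k<K$.*

*(ii) Each $F^k_h(\cdot,x,a)$ has rank at most $m|\mathcal X||\mathcal Z|$.*

*(iii) $\|f^k_h\|^2\le e^{\kappa_1}$ and $\big\|[f^k_h-\Lambda\sqrt{p^k_h}]_+\big\|^2\le1/K$.*

*(iv) $L^k(\mu^k,\nu^k)-L^k(\mu^*,\nu^k)=\sum_{h=1}^H\langle f^k_h,\Delta^k_h\rangle$.*

*Proof.* (i) Both $p^k_h$ and $F^k_h$ are polynomials in the entries of $\underline P^{j,k}$, with nonnegative coefficients that do not depend on $k$. These entries are nondecreasing in $k$ by (3).

(ii) Cut $\tau$ after $o_i$, and split the sum defining $F^k_h$ according to the value of $(\xi_{i+1},x_{i+1},z_{i+1})$. For each value, the sum factors into a function of the prefix times a function of the suffix.

(iii) We have $F^k_h\ge0$ and $\sum_{x,a}F^k_h(\tau,x,a)=\mathbb EW(\tau)$. By Jensen's inequality, $\sum_{x,a}F^k_h(\tau,x,a)^q\le\mathbb EW(\tau)^q$ for $q=2,3$. Lemma A.3 gives the first bound. Since $[t-\Lambda]_+^2\le t^3/\Lambda$ for $t\ge0$, it also bounds the second quantity by $e^{2\kappa_1}/\Lambda=1/K$.

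(iv) Let $F'(\tau,\omega)=\mathbb E[W\mathbf 1\{\text{the record is }\omega\}]$ for the replay of $\nu^k$. Under $(\mu^*,\nu^k)$, the game $\mathcal M^k$ reaches $(\tau,c,x,a,\omega)$ at step $h$ with probability
$$
p^k_h(\tau,c)\,F^k_h(\tau,x,a)\,F'(\tau,\omega).\tag{11}
$$
Indeed, the reference laws in (4) cancel the denominators in (10) and in its analogue for Player 2.

Let $Q(\tau,c,x,a,\omega)$ be the expected loss from this point when play continues under $(\mu^k,\nu^k)$. It is well defined because $\mu^k$ depends only on the public history and the current private state. Put
$$
C(\tau,x,a)=\frac1{\sqrt{p^k_h(\tau)}}\sum_{c,\omega}p^k_h(\tau,c)F'(\tau,\omega)Q(\tau,c,x,a,\omega),
$$
with $C=0$ where $p^k_h(\tau)=0$. Taking the mean of (5) gives
$$
\Delta^k_h(\tau,x,a)=\sum_{a'}\mu^k_h(a'\mid\tau,x)C(\tau,x,a')-C(\tau,x,a).\tag{12}
$$
Let $\mu^{(h)}$ follow $\mu^*$ for the first $h$ steps and $\mu^k$ afterwards. The policies $\mu^{(h-1)}$ and $\mu^{(h)}$ have the same expected loss before step $h$. By (11), their expected losses from step $h$ onward are, respectively,
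$$
\sum_{\tau,x,a}f^k_h(\tau,x,a)\sum_{a'}\mu^k_h(a'\mid\tau,x)C(\tau,x,a')\qquad\text{and}\qquad\langle f^k_h,C\rangle .
$$
The difference is $\langle f^k_h,\Delta^k_h\rangle$. Sum over $h$, using $\mu^{(0)}=\mu^k$ and $\mu^{(H)}=\mu^*$. ∎

**Lemma A.5.** *If all calls to Compress succeed, then for every $\mu^*\in\Pi_m$ and every $h$,*
$$
\sum_{k=1}^K\langle f^k_h,\Delta^k_h\rangle\le H\sqrt{3e^\kappa|\mathcal X||\mathcal A|K}.
$$

*Proof.* Omit the index $h$, and put $S=H^2|\mathcal X||\mathcal A|e^{\kappa_2}$. By (5) and Lemma A.3,
$$
\sum_{\tau,x,a}\mathbb E\,\widehat\Delta^k(\tau,x,a)^2\le S .
$$
By (6) and (12), $\langle w^k,\Delta^k\rangle=0$.

For real $t$ and nonnegative $f,\theta$, we have
$$
(\min\{[t]_+,\theta\}-f)^2\le(t-f)^2+[f-\theta]_+^2 .
$$
Indeed, if $f\le\theta$ or $t\le\theta$, clipping does not move $t$ away from $f$. Otherwise the left side equals $(f-\theta)^2$. Apply this to each entry of (7), and use Jensen's inequality and Lemma A.4(iii):
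$$
\|g^k-f^k\|^2\le\|w^k-f^k\|^2-2\eta\langle f^k,\Delta^k\rangle+\eta^2S+1/K .
$$
By Lemma A.4(ii) and (iii), each $f^k(\cdot,x,a)$ is an admissible comparator in Lemma A.7. Compression therefore adds at most $|\mathcal X||\mathcal A|\epsilon=1/K$ to the squared distance. Taking positive parts does not increase the distance to $f^k\ge0$. Hence
$$
\|w^{k+1}-f^k\|^2\le\|w^k-f^k\|^2-2\eta\langle f^k,\Delta^k\rangle+\eta^2S+2/K.\tag{13}
$$
The comparator changes with $k$, so we use the potential $\Phi^k=\|w^k\|^2-2\langle w^k,f^k\rangle$, with $f^{K+1}:=f^K$. Since $w^{k+1}\ge0$ and $f^{k+1}\ge f^k$,
$$
\Phi^{k+1}\le\|w^{k+1}\|^2-2\langle w^{k+1},f^k\rangle\le\Phi^k-2\eta\langle f^k,\Delta^k\rangle+\eta^2S+2/K .
$$
The second inequality is (13) with $\|f^k\|^2$ subtracted from both sides.

Now $\Phi^1=0$ and $\Phi^{K+1}\ge-\|f^K\|^2\ge-e^{\kappa_1}$. Summing over $k$ gives
$$
2\eta\sum_k\langle f^k,\Delta^k\rangle\le e^{\kappa_1}+2+\eta^2SK\le3e^{\kappa_1}+\eta^2SK .
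$$
By (9), $\eta^2=3e^{\kappa_1}/(SK)$, and the claim follows. ∎

**Remark A.6 (Unknown reference laws).** Suppose that only $\kappa_1$ and $\kappa_2$ are known. Refresh $\underline P^1$ and $\underline P^2$ only when one of their counts reaches a power of two. This enlarges the radii in Lemma A.1 by at most $\sqrt2$.

At the start and at each refresh, reset $w=0$. Choose $\rho^1_h(\cdot\mid z)$ to minimize the convex function $\max_{x,a}\sum_u\underline P^1_h(u\mid z,x,a)^3/\rho(u)^2$ to within $1/H$, and choose $\rho^2$ likewise. Restricting to $\rho(u)\ge e^{-2\kappa_1}/(8H|\mathcal U|)$ costs at most $1/(2H)$ at states on feasible paths. On this domain the subgradient method takes polynomial time.

Since $\underline P\le P$, Lemma A.3 holds with $\kappa_j+\frac12$ in place of $\kappa_j$. Use these values in (9), and apply Lemma A.5 to each of the $O(N^4\log K)$ intervals between refreshes. The regret remains $\widetilde O(\mathrm{poly}(N)e^{\kappa/2}\sqrt K)$.

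### A.1 Other Supporting Lemmas

**Lemma A.7 (Compression).** *Let $R_1,\dots,R_n$ be known sub-stochastic kernels $R_i(o,c'\mid c)$, let $c_1$ be fixed, and put*
$$
p(\tau)=\sum_{c_2,\dots,c_{n+1}}\prod_{i=1}^nR_i(o_i,c_{i+1}\mid c_i),\qquad\tau\in\Sigma^n .
$$
*Let $\Lambda,D\ge1$ and $\epsilon,\delta'\in(0,1]$. Suppose that an oracle, on input $\tau$, returns a fresh random value $\widehat g(\tau)$ with mean $g(\tau)$ and $|\widehat g(\tau)|\le\Lambda\sqrt{p(\tau)}$.*

*With $\mathrm{poly}(n,|\Sigma|,|\mathcal C|,\Lambda,D,1/\epsilon,\log(1/\delta'))$ operations and oracle calls, one can construct a function $\widetilde g$ that can be evaluated within the same bound without the oracle. With probability at least $1-\delta'$,*
$$
\|\widetilde g-f\|^2\le\|g-f\|^2+\epsilon
$$
*simultaneously for all $f=\sqrt p\,F$ such that $F$ has rank at most $D$ and $\|f\|\le\Lambda$.*

*Proof.* We use the median-of-means estimator. It finds the mean of a variable with second moment at most $s^2$, to within $\theta$ and with probability $1-\delta''$, from $O(s^2\theta^{-2}\log(1/\delta''))$ samples. We make polynomially many such estimates and divide $\delta'$ among them. Assume below that all of them succeed.

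*Step 1: include the hidden states.* Let $\Gamma=\Sigma\times\mathcal C$. For $\gamma=((o_i,c_{i+1}))_{i\le n}\in\Gamma^n$ with observation sequence $\tau$, define
$$
\bar p(\gamma)=\prod_iR_i(o_i,c_{i+1}\mid c_i),\qquad(J\phi)(\gamma)=\phi(\tau)\sqrt{\bar p(\gamma)/p(\tau)},
$$
with $(J\phi)(\gamma)=0$ if $p(\tau)=0$. The map $J$ is an isometry on functions supported on $\{p>0\}$, which include $f$ and $g$. Hence $\|J^*\|\le1$ and $J^*Jf=f$.

Put $G=Jg$ and $\bar f=Jf=\sqrt{\bar p}\,F$. Both have norm at most $\Lambda$. The function $\sqrt{\bar p}$ has rank at most $|\mathcal C|$, because it factors at each cut once the shared state at the cut is fixed. Rank is submultiplicative under entrywise products, so $\bar f$ has rank at most $D|\mathcal C|$.

Add mass to the kernels $R_i$ to make them stochastic, and let $\pi\ge\bar p$ be the resulting probability law on $\Gamma^n$. The oracle provides unbiased estimates $\widehat G(\gamma)$ of $G(\gamma)$ with $|\widehat G(\gamma)|\le\Lambda\sqrt{\pi(\gamma)}$.

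*Step 2: sweep from left to right.* We construct subspaces $E_0=\mathbb R$ and $E_i\subseteq E_{i-1}\otimes\mathbb R^\Gamma\subseteq\mathbb R^{\Gamma^i}$. If $n=0$, this step and the next are empty. Otherwise put $\theta=\epsilon^2/(48n^2\Lambda^2D|\mathcal C|)$.

Given an orthonormal basis of $E_{i-1}$, let $\psi_1,\dots,\psi_t$ be the product basis of $E_{i-1}\otimes\mathbb R^\Gamma$. View $G$ as a matrix $G_i$ with rows indexed by prefixes $\alpha\in\Gamma^i$ and columns indexed by suffixes $\sigma$. Define $M_{jl}=\psi_j^\top G_iG_i^\top\psi_l$. The matrix $M$ is positive semidefinite, and its trace is at most $\|G\|^2\le\Lambda^2$.

Let $\pi(\alpha)$ be the law of the prefix. Let $\pi'(\sigma)$ be the law of the suffix when $c_{i+1}$ is drawn uniformly. The Markov property gives $\pi(\alpha,\sigma)\le|\mathcal C|\pi(\alpha)\pi'(\sigma)$. Draw $\alpha,\alpha'\sim\pi$ and $\sigma\sim\pi'$ independently. Using two independent oracle calls, form
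$$
\frac{\psi_j(\alpha)\,\psi_l(\alpha')\,\widehat G(\alpha,\sigma)\,\widehat G(\alpha',\sigma)}{\pi(\alpha)\,\pi(\alpha')\,\pi'(\sigma)} .
$$
Its mean is $M_{jl}$, since $G$ vanishes wherever $\pi(\alpha)\pi'(\sigma)=0$. Its absolute value is at most $\Lambda^2|\mathcal C|\,|\psi_j(\alpha)\psi_l(\alpha')|/\sqrt{\pi(\alpha)\pi(\alpha')}$. As $\psi_j$ and $\psi_l$ are unit vectors, its second moment is at most $\Lambda^4|\mathcal C|^2$.

Estimate each entry to within $\theta/t$. This gives a symmetric matrix $\widehat M$ with $\|\widehat M-M\|_{\mathrm{op}}\le\theta$. Let $E_i$ be the span of the eigenvectors of $\widehat M$ whose eigenvalues exceed $2\theta$. Each retained unit eigenvector $\phi$ has $\phi^\top M\phi>\theta$, so the trace bound gives
$$
\dim E_i\le\Lambda^2/\theta .
$$
If this inequality is ever violated, an estimate has failed, and we output zero. Every unit vector $\phi$ in the discarded subspace has $\phi^\top M\phi\le3\theta$.

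Each basis is stored in the coordinates of the preceding product basis. The row vector of values of the basis of $E_i$ at $(\gamma_1,\dots,\gamma_i)$ is therefore a product $T_1(\gamma_1)\cdots T_i(\gamma_i)$ of stored matrices of polynomial size. In particular, the values $\psi_j(\alpha)$ used above are computable in polynomial time.

*Step 3: bound the effect of discarding.* Let $\mathsf P_i$ be the orthogonal projection onto $E_i\otimes\mathbb R^{\Gamma^{n-i}}$. These subspaces are nested, and $\mathsf P_0$ is the identity.

As a matrix at cut $i$, the function $(\mathsf P_{i-1}-\mathsf P_i)G$ is $G_i$ with its columns projected onto the discarded subspace. Its operator norm is thus at most $\sqrt{3\theta}$. At the same cut, $\bar f$ has nuclear norm at most $\sqrt{D|\mathcal C|}\,\Lambda$. By the duality of these two norms,
$$
|\langle G-\mathsf P_nG,\bar f\rangle|\le\sum_{i=1}^n|\langle(\mathsf P_{i-1}-\mathsf P_i)G,\bar f\rangle|\le n\Lambda\sqrt{3\theta D|\mathcal C|}=\epsilon/4 .
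$$
Since $\|\mathsf P_nG\|\le\|G\|$, expanding the squares gives
$$
\|\mathsf P_nG-\bar f\|^2\le\|G-\bar f\|^2+2\langle G-\mathsf P_nG,\bar f\rangle\le\|g-f\|^2+\epsilon/2 .\tag{14}
$$

*Step 4: output.* For each basis vector $\phi$ of $E_n$, the variable $\phi(\gamma)\widehat G(\gamma)/\pi(\gamma)$ with $\gamma\sim\pi$ has mean $\langle G,\phi\rangle$ and second moment at most $\Lambda^2$. Estimating these coefficients gives a vector $\mathbf t$ such that $T(\gamma)=T_1(\gamma_1)\cdots T_n(\gamma_n)\mathbf t$ satisfies $\|T-\mathsf P_nG\|\le\epsilon/(10\Lambda)$.

Because $\|\mathsf P_nG-\bar f\|\le2\Lambda$, inequality (14) yields $\|T-\bar f\|^2\le\|g-f\|^2+\epsilon$. Output $\widetilde g=J^*T$. Then $\|\widetilde g-f\|=\|J^*(T-\bar f)\|\le\|T-\bar f\|$, as required. No estimate depends on $f$, so the guarantee holds for all admissible $f$ at once.

Finally, $\widetilde g(\tau)=0$ if $p(\tau)=0$, and otherwise
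$$
\widetilde g(\tau)=\frac1{\sqrt{p(\tau)}}\sum_{c_2,\dots,c_{n+1}}\Big(\prod_{i=1}^n\sqrt{R_i(o_i,c_{i+1}\mid c_i)}\;T_i(o_i,c_{i+1})\Big)\mathbf t .
$$
A forward recursion that keeps one row vector for each shared state evaluates this in polynomial time. ∎

## Appendix B. Proofs for Section 5

**Proof of Theorem 5.1.** As in Liu et al. (2022), the opponent tests a random constraint. We add a mask that hides which constraint is tested. Under the randomized exponential time hypothesis, Max-Cut on $n$ vertices has no $2^{o(n)}$-time randomized algorithm. This follows from sparsification (Impagliazzo et al., 2001) and the standard linear-size reductions.

Given a graph, take $H=n+1$ and binary actions. The state is a pair of bits, initially zero, with $c^1_{h+1}=a_h$ and $c^2_{h+1}=c^2_h\oplus b_h$. The only reward is $c^2_H\oplus b_H$, paid at step $H$. By Section 3.2 we may take $\kappa=2n\log2$.

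In each episode the opponent draws a uniform edge $\{i,j\}$ and uniform bits $\zeta_1,\dots,\zeta_{n+1}$ of even parity. It plays the Markov policy
$$
b_h=\zeta_h\oplus\big(c^1_h\cdot\mathbf 1\{h-1\in\{i,j\}\}\big).
$$
The reward is then $a_i\oplus a_j$. The bits $\zeta_1,\dots,\zeta_n$ are independent and uniform, so the learner's observations and its actions $a^k=(a_1,\dots,a_n)$ are independent of the edge.

Let $\mathrm{cut}(a)$ be the fraction of edges cut by $a$, and let $\mathrm{OPT}$ be its maximum. Given the past and $\mu^k$, the variables $V^{\mu^k,\nu^k}$ and $\mathrm{cut}(a^k)$ have the same mean. The Markov policy that plays a maximum cut has mean value $\mathrm{OPT}$. By Azuma–Hoeffding, with probability $0.99$,
$$
\mathrm{Regret}_1(K)\ge\sum_k\big(\mathrm{OPT}-\mathrm{cut}(a^k)\big)-O(\sqrt K).
$$
A suboptimal cut loses at least $1/n^2$. For a suitable $K=\mathrm{poly}(n)e^{o(n)}$, the assumed regret bound forces some $a^k$ to be a maximum cut. Simulating the learner then solves Max-Cut in time $2^{o(n)}$. ∎

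**Proof of Theorem 5.2.** In all three games there are no signals, and $z=c$.

*(a)* Feige (2014) proves that the following problem is NP-hard. Given $t_1,\dots,t_n\in\{0,1\}^l$, choose two centers in $\{0,1\}^l$ and assign each vector to one of them, so as to maximize the total number of agreeing coordinates.

Take $H=3$ and give Player 2 a single action. Draw $z_2\in[n]$ and $z_3\in[l]$ independently and uniformly. Let $x_2$ be constant, $x_3=a_2\in\{0,1\}$ and $y_3=z_2$. The only reward is $\mathbf 1\{a_3=t_{y_3}(z_3)\}$.

A deterministic Markov policy consists of an assignment $a_2(z_2)$ and two centers $a_3(\cdot,x_3)$. Its value is the number of agreements divided by $nl$. The value is affine in each action distribution separately, so a randomized Markov policy can be rounded in polynomial time without loss. For polynomial $K$, an efficient learner plays some $\mu^k$ whose value is less than $1/(nl)$ below the optimum. Rounding that policy solves the problem.

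*(b)* Consider a CNF formula with $n$ variables and $M$ clauses, with at most three variables per clause and three clauses per variable. Distinguishing zero satisfying assignments from exactly one is NP-hard under randomized reductions (Valiant and Vazirani, 1986). The bound on occurrences is obtained by replacing each variable with copies linked by a cycle of implications, which preserves the number of solutions.

Choose a prime $q\in[6n,12n]$. Let $\phi_j$ be the multilinear polynomial over $\mathbb F_q$ that agrees with clause $j$ on Boolean inputs, and let $\phi=\prod_j\phi_j$. This polynomial has degree at most three in each variable. The game implements the sum-check protocol of Lund et al. (1992) for the claim that $\phi$ sums to zero on $\{0,1\}^n$.

- The public states $\mathbf z=(z_2,\dots,z_{n+1})$ are independent and uniform in $\mathbb F_q$.
- At step $i\le n$, Player 1 chooses a polynomial $g_i$ of degree at most three. Its chain stores $g_i$ in place of $g_{i-1}$. It raises a permanent flag unless $g_i(0)+g_i(1)=g_{i-1}(z_i)$, where $g_0=0$.
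- At step $n+1$ the chain stores $t=g_n(z_{n+1})$. In the next $M$ steps Player 1 announces $t_1,\dots,t_M\in\mathbb F_q$, and its chain keeps their product.
- At a final step, Player 1 receives one if no flag was raised and $\prod_jt_j=t$.
- Player 2 has a single action. Its chain draws a uniform $j\in[M]$ at the first step and records the coordinates of $\mathbf z$ that occur in clause $j$. When $t_j$ is announced, Player 1 receives one if $t_j=\phi_j(\mathbf z)$.

All sets have polynomial size. If the formula is unsatisfiable, the honest sum-check prover is a history-dependent policy of value $2$.

If the formula has one solution, the initial claim is false. Two distinct polynomials of degree at most three agree on at most three points. Hence, with probability at least $1-3n/q\ge1/2$, the flag is raised or $t\ne\phi(\mathbf z)$. In that case the final reward is lost or some $t_j$ is wrong. Player 1 does not see $j$ during the episode, so every policy has value at most $2-1/(2M)$.

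The average reward of an efficient learner over polynomially many episodes distinguishes the two cases.

*(c)* We use the decision form of the assumption. For a uniform secret $\sigma\in\{0,1\}^n$, no polynomial-time algorithm distinguishes samples $(\mathbf z,\langle\sigma,\mathbf z\rangle\oplus\chi)$ from uniform samples. Here $\mathbf z$ is uniform and $\chi$ is Bernoulli$(1/4)$. The use of noisy parities follows Abbasi-Yadkori et al. (2013).

Take $H=n+2$, with independent uniform public bits $\mathbf z=(z_2,\dots,z_{n+1})$. The private bits start at zero and follow $x_{h+1}=x_h\oplus a_h$ and $y_{h+1}=y_h\oplus b_h$. The only reward is $\mathbf 1\{x_H=y_H\}$.

In each episode the opponent draws $\chi$ and uniform bits $\zeta_1,\dots,\zeta_{n+1}$ of parity $\chi$. It plays the Markov policy $b_1=\zeta_1$ and $b_{i+1}=\zeta_{i+1}\oplus\sigma_iz_{i+1}$. Then $y_H=\langle\sigma,\mathbf z\rangle\oplus\chi$. Given $(\mathbf z,y_H)$, the sequence $b_1,\dots,b_{n+1}$ is uniform among those of parity $y_H$. An episode and all its feedback can therefore be simulated from one sample, without knowing $\sigma$.

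The Markov policy $a_1=0$, $a_{i+1}=\sigma_iz_{i+1}$ has mean reward $3/4$. Over polynomially many episodes, an efficient learner thus has average reward above $2/3$ with probability at least $0.8$. If the labels are uniform instead, then $y_H$ is independent of everything the learner sees before it finishes acting, and the average reward concentrates at $1/2$. This distinguishes the two distributions. ∎
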